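# Adaptive Optimization with Dithers under Noise: Sharp Rates without Strong Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive optimization with dithers couples a gradient search with least squares identification of a plant that is linear in $s$ unknown parameters. Its existing rate analysis under noisy observations requires strong convexity. This paper treats performance indices that are only convex, assuming locally Lipschitz derivatives, an exciting dither of fixed magnitude, and iterates confined to a ball. For $1/2\le\gamma\le1$, the excess cost of the last iterate is $O((\log\log k/k)^\gamma)$ with probability one, for all true parameters outside a set of zero $(s-2+2\gamma)$-dimensional Hausdorff measure. In particular, the rate $\log\log k/k$ holds at almost every parameter. For each $\gamma\in(1/2,1]$ we construct a problem with Gaussian noise on which every algorithm with bounded inputs incurs an excess cost of at least this order infinitely often, on a parameter set of positive measure in that dimension. For infinitely differentiable data and $1/2<\gamma<1$, the set where the rate $k^{-\gamma}$ fails has dimension at most $s-1$, which is again sharp. For semialgebraic data, a modified algorithm removes this set.**

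***Index Terms*—Adaptive optimization, stochastic dither, convexity, least squares, lower bound, Hausdorff dimension**

## I. Introduction

A plant whose parameters are unknown has to be identified while its operating point is being optimized. An input that settles at the optimum stops exciting the plant, so the two tasks interfere. Xie, Liang, Wang, Yin, and Chen [1] addressed this difficulty by adding a random dither to a gradient iteration. With exact measurements, they obtained an $O(1/k)$ rate for convex performance indices and an exponential rate for strongly convex ones. With noisy measurements, they obtained $O(\log k/k)$ for strongly convex indices. Decaying periodic dithers were studied subsequently in [2].

One case is absent from [1]: noisy measurements and an index that is merely convex. This case arises whenever some inputs are redundant or the cost has flat directions. General results on joint estimation and optimization [3], [4] bound the excess cost of averaged iterates by terms of first order in the estimation error. For convex indices, these bounds give no rate better than $k^{-1/2}$.

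Local minimax theory explains how degeneracy at a given instance limits the accuracy attainable uniformly near that instance. See [5] for stochastic convex optimization and the recent work of Yang and Yuan [6] for linear objectives. The guarantees in [1] are of another kind, since the plant is fixed and the rate holds along almost every sample path. A minimax bound does not limit such a guarantee, because an algorithm may be superefficient at the degenerate parameters [7]. We therefore ask how large the set of slow parameters is, and how much of it an algorithm can remove.

We obtain four results, under the smoothness, excitation, and noise conditions of Section II.

1) The algorithm of [1], with iterates projected on a ball, has excess cost $O((\log\log k/k)^\gamma)$ outside a parameter set of zero $(s-2+2\gamma)$-dimensional Hausdorff measure, for $1/2\le\gamma\le1$. At almost every parameter, convexity alone thus gives a better rate than [1] derives from strong convexity.
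2) For each $\gamma\in(1/2,1]$, there is a linear plant with Gaussian noise and a strictly convex index for which no algorithm with bounded inputs can replace $O$ by $o$ in this statement.
3) For $C^\infty$ data and $1/2<\gamma<1$, the dimension $s-2+2\gamma$ drops to $s-1$. On a suitable $C^\infty$ problem, every algorithm with bounded inputs misses all these rates on a set of dimension at least $s-1$.
4) For semialgebraic data, a modified algorithm attains $O(\log\log k/k)$ at every parameter. Polynomial examples therefore cannot produce the slower rates in 2) and 3).

Several tools come from earlier work. The dimension bound $s+h-2$ for points where a convex function has Hölder exponent $h\in[1,2]$ appears in Buczolich and Seuret [8]. We compare suffix averages as Shamir and Zhang [9] do. Our lower bound uses a sequence of increasingly fine tests, as in Farrell [10] and Duchi and Haque [11]. The treatment of smooth data follows Yomdin's method of polynomial approximation [12]. The new steps are a last-iterate analysis of the coupled recursions that needs no growth condition and loses no logarithm, and the construction of problems that force the same rates on all algorithms.

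Section II gives the model and the algorithm. Section III presents the upper bounds, and Section IV the lower bounds. Section V discusses what remains open. The longer proofs are collected in Section VI.

## II. Problem Formulation

At time $k$, an input $v_k\in\mathbb R^m$ is applied and the state

$$x_k=\phi^\top(v_k)\theta+d_k\in\mathbb R^n \tag{1}$$

is measured. The regressor $\phi:\mathbb R^m\to\mathbb R^{s\times n}$ is known. The unknown parameter $\theta$ lies in a known bounded, open, convex set $\Theta\subset\mathbb R^s$. Given a known performance index $f(u,x)$, put

$$J_1(u,\vartheta)=f(u,\phi^\top(u)\vartheta),\qquad J^*(\vartheta)=\min_u J_1(u,\vartheta).$$

The excess cost of an input $u$ is $\Delta(u)=J_1(u,\theta)-J^*(\theta)$. We write

$$\varepsilon_k=\sqrt{\log\log k/k},\qquad k\ge3.$$

Superscripts denote coordinates, and $e_1,\dots,e_s$ are the coordinate vectors. The symbols $\mathcal H^\tau$ and $\dim$ denote Hausdorff measure and dimension. Constants in bounds that hold with probability one (w.p.1) may depend on $\theta$ and on the sample path.

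*Assumption 2.1:* The functions $f$ and $\phi$ have locally Lipschitz first derivatives. There is a known closed ball $U$ such that, for each $\vartheta\in\Theta$, the function $J_1(\cdot,\vartheta)$ is convex and has a global minimizer in $U$.

Consequently there are constants $L,\Lambda>0$ such that, on $U\times\Theta$, $\nabla_uJ_1$ is $L$-Lipschitz in $u$ and $\nabla_\vartheta J_1$ is $\Lambda$-Lipschitz in $\vartheta$.

*Assumption 2.2:* The dither $\delta_k$ is uniform on $[-\delta,\delta]^m$ for a fixed $\delta>0$, and is independent of $(\delta_j,d_j)_{j<k}$. For each $u\in U$, the matrix $Q(u)=\mathbb E[\phi(u+\delta_0)\phi^\top(u+\delta_0)]$ is positive definite.

*Assumption 2.3:* Let $\mathcal F_k$ be generated by $\delta_0,\dots,\delta_k,d_0,\dots,d_{k-1}$. Then $\mathbb E[d_k|\mathcal F_k]=0$, and $\sup_k\mathbb E[\|d_k\|^\beta|\mathcal F_k]<\infty$ w.p.1 for some $\beta>2$.

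**Algorithm 1** (the noisy-observation algorithm of [1], with projection $\Pi_U$ onto $U$). Fix $u_0\in U$, $\theta_0\in\mathbb R^s$, and $P_0>0$. For $k\ge0$, apply $v_k=u_k+\delta_k$, measure $x_k$, and set

$$u_{k+1}=\Pi_U\big(u_k-\mu\nabla_uJ_1(u_k,\theta_k)\big), \tag{2a}$$

$$P_{k+1}^{-1}=P_k^{-1}+\phi(v_k)\phi^\top(v_k), \tag{2b}$$

$$\theta_{k+1}=\theta_k+P_{k+1}\phi(v_k)\big(x_k-\phi^\top(v_k)\theta_k\big). \tag{2c}$$

*Remark 2.1:* Compared with the convex case of [1], Assumption 2.1 also asks for smoothness in $x$ and for convexity throughout $\Theta$. The condition on $Q$ says that no $w\ne0$ makes $\phi^\top(\cdot)w$ vanish on a whole dither cube. It holds for the linear, affine, and full-rank regressors considered in [1].

*Remark 2.2:* The projection serves only to keep $u_k$ bounded. Suppose that $L$ is a global Lipschitz constant and that $Q(u)>0$ for all $u$. A bounded trajectory of the unprojected algorithm is then a trajectory of Algorithm 1 for some ball of integer radius. Hence Theorem 3.1 also holds for the unprojected algorithm, w.p.1 on the event that its iterates are bounded.

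## III. Adaptive Optimization without Strong Convexity

### A. Convergence analysis of $\theta_k$

Without strong convexity, the gradient iteration need not forget past errors geometrically. We must therefore control the fluctuations of $\theta_k$ as well as its distance from $\theta$.

*Lemma 3.1:* Let Assumptions 2.1–2.3 hold. Let $u_k\in U$ be any measurable function of the data before time $k$, let $v_k=u_k+\delta_k$, and define $\theta_k$ by (2b)–(2c). Then

$$\|\theta_k-\theta\|+\sum_{1\le i\le k/2}\frac{\|\theta_{k-i}-\theta_k\|}{i}=O(\varepsilon_k)\quad\text{w.p.1}. \tag{3}$$

The bound on the first term is the classical iterated logarithm rate. Applying it to each summand would cost an extra factor $\log k$. The proof in the Appendix avoids this loss through increment estimates of the type in [13].

### B. The exceptional parameters

The function

$$W(\vartheta)=\frac\Lambda2\|\vartheta\|^2-J^*(\vartheta)=\max_{u\in U}\Big\{\frac\Lambda2\|\vartheta\|^2-J_1(u,\vartheta)\Big\}$$

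is a maximum of convex, uniformly Lipschitz functions on $\Theta$. It is therefore convex and Lipschitz. For small $\rho>0$, let

$$\omega(\theta,\rho)=\sum_{i=1}^s\big[W(\theta+\rho e_i)+W(\theta-\rho e_i)-2W(\theta)\big]. \tag{4}$$

Each summand is nonnegative and nondecreasing in $\rho$.

*Definition 3.1:* For $1/2\le\gamma\le1$, the exceptional set of order $\gamma$ is

$$E_\gamma=\Big\{\theta\in\Theta:\ \limsup_{\rho\to0}\rho^{-2\gamma}\omega(\theta,\rho)=\infty\Big\}.$$

Changing $\Lambda$ changes $\omega$ by a multiple of $\rho^2$, so $E_\gamma$ depends only on $J^*$.

*Proposition 3.1:* Under Assumption 2.1, the following statements hold.

1) $E_{1/2}$ is empty, and $\mathcal H^{s-2+2\gamma}(E_\gamma)=0$ for $1/2<\gamma\le1$.
2) If $f$ and $\phi$ are $C^\infty$, then $\dim E_\gamma\le s-1$ for $1/2<\gamma<1$.

Part 1) is a form of known facts about convex functions; compare [8] and, for $\gamma=1$, Alexandrov's theorem [14]. Both parts are proved in the Appendix.

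The next lemma takes the place of strong convexity. Fix a minimizer $u^*\in U$ of $J_1(\cdot,\theta)$, and put

$$G(u)=\nabla_\vartheta J_1(u,\theta)-\nabla_\vartheta J_1(u^*,\theta).$$

*Lemma 3.2:* Under Assumption 2.1, for all $u\in U$ and $0<\rho<\operatorname{dist}(\theta,\partial\Theta)$,

$$\rho\|G(u)\|_\infty\le\Delta(u)+\omega(\theta,\rho). \tag{5}$$

*Proof:* For $h=\pm\rho e_i$,

$$\begin{aligned}J^*(\theta+h)+J^*(\theta-h)&\le J_1(u,\theta+h)+J_1(u^*,\theta-h)\\&\le2J^*(\theta)+\Delta(u)+G(u)^\top h+\Lambda\rho^2.\end{aligned}$$

By the definition of $W$, this says that

$$-G(u)^\top h\le\Delta(u)+W(\theta+h)+W(\theta-h)-2W(\theta).$$

Maximizing over $i$ and the sign gives (5). ■

### C. Convergence analysis of $u_k$

*Theorem 3.1:* Let Assumptions 2.1–2.3 hold, $0<\mu\le1/L$, and $1/2\le\gamma\le1$. For every $\theta\in\Theta\setminus E_\gamma$, Algorithm 1 satisfies

$$\Delta(u_k)=O\left(\Big(\frac{\log\log k}{k}\Big)^{\gamma}\right)\quad\text{w.p.1}. \tag{6}$$

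In particular, (6) holds with $\gamma=1/2$ for every $\theta\in\Theta$, and with $\gamma=1$ for Lebesgue almost every $\theta\in\Theta$.

See the Appendix for the proof.

*Remark 3.1:* The case $\gamma=1$ does not come from strong convexity at typical parameters. Take $x=u^\top\theta$ with $m\ge2$, $f(u,x)=(x-1)^4$, and $\Theta$ bounded away from zero. At every parameter, the minimizers form a hyperplane and the Hessian vanishes on it.

Membership in $E_\gamma$ does not by itself obstruct all algorithms. For $J_1=u^4/4-\theta u$, we have $J^*=-\frac34|\theta|^{4/3}$, so $0\in E_\gamma$ when $\gamma>2/3$. An algorithm can nevertheless test whether $\theta=0$, in the manner of Hodges' estimator [7]. The Appendix extends this device as follows.

*Proposition 3.2:* Let Assumptions 2.1–2.3 hold, and let $f$, $\phi$, and $\Theta$ be semialgebraic. Then (2a) can be replaced by a rule for which $\Delta(u_k)=O(\log\log k/k)$ w.p.1 at every $\theta\in\Theta$.

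## IV. Lower Bounds for Arbitrary Algorithms

In this section the noise is i.i.d. standard Gaussian. An algorithm is *admissible* if it chooses the applied input $v_k$ and the proposed solution $u_k$ as measurable functions of $x_0,\dots,x_{k-1}$ and an independent random seed, with $\|v_k\|\le R$ for some constant $R>0$. It may know everything except $\theta$ and the noise values, and $v_k$ need not be close to $u_k$. Algorithm 1 and the algorithm of Proposition 3.2 are admissible.

### A. A family of hard problems

Let $m=s$, $n=1$, $\Theta=(-1,2)^s$, and

$$\phi(u)=u,\qquad f(u,x)=g(u^1)+\frac12\sum_{i=2}^s(u^i)^2-x. \tag{7}$$

Here $g'$ is nondecreasing and Lipschitz, and tends to $\pm\infty$ at $\pm\infty$. Assumption 2.1 then holds, and $Q(u)\ge\delta^2I/3$.

Let $\{r_j\}_{j\ge1}$ and $\{t_j\}_{j\ge1}$ be positive sequences with

$$3\sum_{i\ge1}r_i\le1,\qquad r_j\ge3\sum_{i>j}r_i,\qquad t_j\ge3\sum_{i>j}t_i. \tag{8}$$

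We require that

$$g'\Big(\sum_jb_jt_j\Big)=\sum_jb_jr_j\quad\text{for all }b_1,b_2,\ldots\in\{0,1,2,3\}. \tag{9}$$

Thus a digit with weight $r_j$ in the parameter has weight $t_j$ in the optimal input.

Let $\nu$ be the following law on $[0,1]^s$. The first coordinate is $\theta^1=\sum_jb_jr_j$ with independent uniform digits. The other coordinates are uniform on $[0,1]$, and all coordinates are independent.

*Lemma 4.1:* Suppose that (7)–(9) hold. Consider any admissible algorithm, and let $k_j=\lfloor\log j/(4R^2r_j^2)\rfloor$. For $\nu$-almost every $\theta$, w.p.1,

$$\Delta(u_{k_j})\ge r_{j+3}\,t_{j+3}\quad\text{for infinitely many }j. \tag{10}$$

The proof is deferred to the Appendix.

### B. Sharpness of Theorem 3.1

*Example 1:* Given $\gamma\in(1/2,1]$, put

$$q=4^{-1/(2\gamma-1)}\le\frac14,\qquad r_j=q^j,\qquad t_j=q^j+4^{-j}.$$

Then (8) holds. Both $\sum b_jq^j$ and $\sum b_j4^{-j}$ are nondecreasing in the lexicographic order of the digits. Hence (9) defines a nondecreasing, 1-Lipschitz function on a compact set. Extend it affinely across the gaps and with slope $1/2$ on the two outer half-lines, and let $g$ be a primitive.

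For $\gamma<1$, distinct digit sequences give distinct sums $\sum b_jq^j$, so $g$ is strictly convex. For $\gamma=1$, we may take $g(y)=y^2/4$, and $\nu$ is Lebesgue measure on $[0,1]^s$.

*Theorem 4.1:* Let $s\ge1$ and $\gamma\in(1/2,1]$. In Example 1, every admissible algorithm satisfies

$$\limsup_{k\to\infty}\Big(\frac{k}{\log\log k}\Big)^{\gamma}\Delta(u_k)\ge\Big(\frac{q^3}{2R}\Big)^{2\gamma}\quad\text{w.p.1} \tag{11}$$

for $\nu$-almost every $\theta$. The set of such parameters has positive $\mathcal H^{s-2+2\gamma}$ measure.

*Proof:* We have $\log\log k_j\sim\log j$, so $\varepsilon_{k_j}\sim2Rq^j$. Also,

$$r_{j+3}t_{j+3}\ge(q/4)^{j+3}=q^{2\gamma(j+3)}.$$

Hence (10) implies (11).

The $4^j$ partial sums $\sum_{i\le j}b_iq^i$ are $q^j$-separated, because $q^i-3q^{i+1}\ge q^{i+1}$. The remaining tail is at most $q^j$. Thus $\theta^1$ falls in any interval of length $q^j$ with probability at most $3\cdot4^{-j}=3q^{(2\gamma-1)j}$. It follows that

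$$\nu(A)\le C(\operatorname{diam}A)^{s-2+2\gamma} \tag{12}$$

for all Borel sets $A$. Summing (12) over a cover shows that every set of full $\nu$-measure has positive $\mathcal H^{s-2+2\gamma}$ measure. ■

*Remark 4.1:* By (12) and Proposition 3.1, $\nu(E_\gamma)=0$. At $\nu$-almost every parameter, Algorithm 1 therefore attains the order in (11). The case $\gamma=1$ also settles the strongly convex setting of [1, Theorem 4.1] under our assumptions: the rate $\log k/k$ improves to $\log\log k/k$ almost everywhere, and even a quadratic index permits no further improvement.

### C. Infinitely differentiable data

*Example 2:* Put $r_j=8^{-j^2}$, $t_j=2\cdot7^{-j}$, and $\sigma_j=3\sum_{i>j}r_i$. Then (8) holds and $r_j>\sigma_j$.

The points $\sum b_jt_j$ form a Cantor set in $[0,1]$. Each interval of level $j-1$ splits into four intervals and three gaps of level $j$, all of length $7^{-j}$. Let $\chi$ be a $C^\infty$ probability density on $\mathbb R$ that is positive exactly on $(0,1)$. Let $\chi_0\ge0$ be $C^\infty$, vanish exactly on $[0,1]$, and equal one outside $[-1,2]$. Define $g$ by $g(0)=g'(0)=0$ and

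$$g''(y)=\chi_0(y)+\sum_{j\ge1}\sum_{a}(r_j-\sigma_j)\,7^j\chi\big(7^j(y-a)\big), \tag{13}$$

where $a$ runs over the left endpoints of the gaps of level $j$.

*Theorem 4.2:* In Example 2, $g$ is $C^\infty$ and strictly convex, with bounded second derivative. For every admissible algorithm, there is a parameter set of positive $\mathcal H^{s-1}$ measure on which, w.p.1,

$$\limsup_{k\to\infty}k^\gamma\Delta(u_k)=\infty\quad\text{for all }\gamma>1/2.$$

*Proof:* The gaps are disjoint, so the $p$th derivative of the $j$th term of (13) is bounded by $C_p7^{(p+1)j}r_j$. These bounds are summable in $j$. Thus $g$ is $C^\infty$ and $g''$ is bounded. Since $g''\ge0$ is positive on a dense set, $g$ is strictly convex.

We have $3(r_i-\sigma_i)=\sigma_{i-1}-4\sigma_i$ and $4^i\sigma_i\to0$. The integral of $g''$ over an interval of level $j$ therefore telescopes:

$$\sum_{i>j}3\cdot4^{i-j-1}(r_i-\sigma_i)=\sigma_j.$$

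An interval and a gap of level $j$ together contribute $r_j$. The segment from $0$ to $\sum b_jt_j$ consists of $b_j$ such pairs for each $j$, which proves (9).

Finally, $\log k_j\sim2j^2\log8$ and $\log(r_{j+3}t_{j+3})\sim-j^2\log8$. By Lemma 4.1, for $\nu$-almost every $\theta$, w.p.1, $\Delta(u_{k_j})\ge k_j^{-1/2-o(1)}$ infinitely often. Since $\nu(A)\le(\operatorname{diam}A)^{s-1}$, this parameter set has positive $\mathcal H^{s-1}$ measure. ■

For a given problem and algorithm, let $\mathcal S_\gamma$ be the set of parameters at which the statement "$\Delta(u_k)=O(k^{-\gamma})$ w.p.1" is false.

*Corollary 4.1:* Fix $s\ge1$ and $1/2<\gamma<1$. Consider problems satisfying Assumptions 2.1 and 2.2 with standard Gaussian noise. The supremum over problems of the infimum over admissible algorithms of $\dim\mathcal S_\gamma$ is as follows.

| Problem data | Unavoidable dimension of $\mathcal S_\gamma$ |
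|---|---|
| Locally Lipschitz first derivatives | $s-2+2\gamma$ |
| $C^\infty$ | $s-1$ |
| Semialgebraic | $\mathcal S_\gamma$ can be made empty |

In the first two rows, Algorithm 1 achieves the upper bound.

*Proof:* For Algorithm 1, Theorem 3.1 gives $\mathcal S_\gamma\subset E_{\gamma'}$ whenever $\gamma<\gamma'<1$. Apply Proposition 3.1 and let $\gamma'\downarrow\gamma$. The lower bounds follow from Theorems 4.1 and 4.2. The last row follows from Proposition 3.2. ■

## V. Concluding Remarks

Under the conditions of Section II, dithered least squares with a constant gradient step needs only convexity to reach the rate $\log\log k/k$ at almost every parameter. Slower rates are confined to exceptional sets, whose worst-case dimension no algorithm with bounded inputs can reduce.

As in [1], these rates concern the computed solution $u_k$ under a dither of fixed magnitude. They do not describe the cost of the applied input, and their constants are not uniform in $\theta$. The corresponding theory for decaying dithers is open, as is the entry of Corollary 4.1 for data with a finite number of higher derivatives.

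## VI. Appendix

**Proof of Lemma 3.1:** The matrices $\phi(v_j)\phi^\top(v_j)-Q(u_j)$ are bounded martingale differences, so their averages tend to zero w.p.1. By continuity, $Q$ is uniformly positive definite on $U$. Hence $\|P_k\|=O(1/k)$ w.p.1. With $M_k=\sum_{j<k}\phi(v_j)d_j$, the recursions (2b)–(2c) give

$$P_k^{-1}(\theta_k-\theta)=P_0^{-1}(\theta_0-\theta)+M_k. \tag{14}$$

Let $\xi_j$ be one coordinate of $\phi(v_j)d_j$. We may assume that $\mathbb E[|\xi_j|^\beta|\mathcal F_j]\le B$ for a constant $B$. Indeed, setting $\xi_j=0$ whenever this fails preserves the martingale property. It changes nothing on an event whose probability tends to one as $B\to\infty$.

Fix $\kappa\in(1/\beta,1/2)$, and put

$$\xi_j'=\xi_j\mathbf 1\{|\xi_j|\le(j+1)^\kappa\},\qquad\zeta_j=\xi_j'-\mathbb E[\xi_j'|\mathcal F_j].$$

The probabilities $\mathbb P(\xi_j\ne\xi_j')\le B(j+1)^{-\kappa\beta}$ are summable. Moreover,

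$$|\mathbb E[\xi_j'|\mathcal F_j]|\le B(j+1)^{\kappa-\kappa\beta}\le B(j+1)^{\kappa-1}.$$

Therefore

$$\sum_{j<N}|\xi_j-\zeta_j|=O(N^\kappa)\quad\text{w.p.1}. \tag{15}$$

We use Freedman's inequality [15]: a martingale starting at zero, with increments bounded by $c$ and total conditional variance at most $w$, reaches absolute value $y$ with probability at most $2\exp(-y^2/(2w+2cy))$. For $y=2\sqrt{wt}+4ct$, this is at most $2e^{-t}$.

Let $N=2^p$ with $p\ge2$, and let $0\le l\le p$. Divide the indices $j<N$ into $2^l$ consecutive blocks of equal length. Apply the inequality to $\zeta_j$ on each block, with

$$c=2N^\kappa,\qquad w=B^{2/\beta}N2^{-l},\qquad t=l+2\log p.$$

The failure probabilities have finite sum, since $\sum_{p,l}2^le^{-l}p^{-2}<\infty$.

Let $X_{p,l}$ be the maximum of $\|M_b-M_a\|$ over $0\le a\le b\le N$ with $b-a\le N2^{-l}$. Each such increment involves at most two blocks. The Borel–Cantelli lemma and (15) show that, w.p.1, for all large $p$ and all $l\le p$,

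$$X_{p,l}\le C\Big(\sqrt{N2^{-l}(l+\log p)}+pN^\kappa\Big).$$

Thus $\sum_lX_{p,l}=O(\sqrt{N\log p})$.

For $N/2<k\le N$, group the integers $i\le k$ into the ranges $(N2^{-l-1},N2^{-l}]$. The sum of $1/i$ over each range is at most one. Consequently,

$$\|M_k\|+\sum_{i=1}^k\frac{\|M_k-M_{k-i}\|}{i}\le2\sum_{l=0}^pX_{p,l}=O(k\varepsilon_k). \tag{16}$$

By (14), $\|\theta_k-\theta\|=O(\varepsilon_k)$. Subtracting two instances of (14) also gives

$$\theta_k-\theta_{k-i}=P_k\big[M_k-M_{k-i}-(P_k^{-1}-P_{k-i}^{-1})(\theta_{k-i}-\theta)\big].$$

For $i\le k/2$, the norm of this vector is at most $Ck^{-1}(\|M_k-M_{k-i}\|+i\varepsilon_k)$. Divide by $i$, sum, and use (16) to obtain (3). ■

**Proof of Proposition 3.1:** 1) Since $W$ is Lipschitz, $E_{1/2}$ is empty. Let $\gamma>1/2$ and $\tau=s-2+2\gamma$. The distributional Laplacian of the convex function $W$ is a locally finite nonnegative measure $\lambda$.

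Suppose that $\lambda(B(\theta,t))=O(t^\tau)$ as $t\to0$, where $B(\theta,t)$ is the ball of radius $t$ about $\theta$. Choose a subgradient $w$ of $W$ at $\theta$, and put

$$Z(h)=W(\theta+h)-W(\theta)-w^\top h\ge0.$$

By Green's formula, which extends to convex functions by mollification, the mean of $Z$ on the sphere of radius $\rho$ is

$$c_s\int_0^\rho t^{1-s}\lambda(B(\theta,t))\,dt=O(\rho^{2\gamma}).$$

If $\|h\|\le\rho$, convexity bounds $Z(h)$ by the mean of $Z$ on $B(h,\rho)$. This is at most $2^s$ times its mean on $B(0,2\rho)$, and so is $O(\rho^{2\gamma})$. Since $\omega(\theta,\rho)=\sum_i[Z(\rho e_i)+Z(-\rho e_i)]$, we conclude that $\theta\notin E_\gamma$.

Now fix a compact set $K\subset\Theta$, a compact neighborhood $K'\subset\Theta$ of $K$, and $T>0$. Each point of $E_\gamma\cap K$ is the center of arbitrarily small balls in $K'$ with $\lambda(B(\theta,t))\ge Tt^\tau$. The Vitali covering lemma gives a disjoint family of such balls whose fivefold enlargements cover $E_\gamma\cap K$. Hence

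$$\mathcal H^\tau(E_\gamma\cap K)\le C\lambda(K')/T.$$

Let $T\to\infty$ and exhaust $\Theta$ by compact sets.

2) We use three published facts.

- For each $p$, a $C^\infty$ function can be approximated uniformly on a box by polynomials of degree $D$ with error $O(D^{-p})$ [16].
- Consider a set defined by a first-order formula over the reals, with a fixed number of variables and a fixed number of polynomials of degree at most $D\ge2$. It is a Boolean combination of sign conditions on at most $D^c$ polynomials of degree at most $D^c$, where $c$ depends only on those fixed numbers [17].
- Inside a fixed ball in $\mathbb R^s$, the $b$-neighborhood of the zero set of a nonzero polynomial of degree $D$ has volume at most $CD^sb$, for $b\le1$ [18].

Fix a closed coordinate cube $K\subset\Theta$, and let

$$A_\rho=\{\theta\in K:\omega(\theta,\rho)\ge\rho^{2\gamma}\}.$$

By monotonicity of $\omega$ in $\rho$, each point of $E_\gamma\cap K$ lies in $A_{2^{-j}}$ for infinitely many $j$.

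Integrate the $i$th summand of (4) along a segment in direction $e_i$. The result telescopes to two integrals of $W(\cdot+\rho e_i)-W(\cdot)$ over segments of length $\rho$. Since $W$ is Lipschitz,

$$\int_K\omega(\theta,\rho)\,d\theta\le C\rho^2. \tag{17}$$

Fix $\eta>0$. For small $\rho$, choose a polynomial $\hat J$ of degree at most $\rho^{-\eta}$ with $|\hat J-J_1|\le\rho^2$ on $U\times\Theta$. Define $\hat\omega$ as in (4), with $\min_{u\in U}\hat J$ in place of $J^*$. Then $|\hat\omega-\omega|\le4s\rho^2$. Because $\gamma<1$, for small $\rho$ the set

$$\hat A_\rho=\{\theta\in K:\hat\omega(\theta,\rho)\ge\rho^{2\gamma}/2\}$$

contains $A_\rho$ and is contained in $\{\omega\ge\rho^{2\gamma}/4\}$. By (17), its volume is at most $Cb$, where $b=\rho^{2-2\gamma}$.

The second fact applies to $\hat A_\rho$, with $c$ depending only on $m$ and $s$. Multiply the nonzero polynomials that it provides. The boundary of $\hat A_\rho$ lies in the zero set of this product, whose degree is at most $\rho^{-2c\eta}$.

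Take a grid of cubes of side $b$. By the volume bound, at most $Cb^{1-s}$ cubes lie inside $\hat A_\rho$. By the third fact, at most $C\rho^{-2cs\eta}b^{1-s}$ cubes meet its boundary. Together these cubes cover $A_\rho$. For any $\tau'>s-1$, the sum of the $\tau'$th powers of their diameters is at most

$$C\rho^{(2-2\gamma)(\tau'-s+1)-2cs\eta}.$$

Choose $\eta$ so that the exponent is positive. The bound is then summable over $\rho=2^{-j}$, and hence $\mathcal H^{\tau'}(E_\gamma\cap K)=0$. Countably many cubes $K$ cover $\Theta$. ■

**Proof of Theorem 3.1:** Work on the event where (3) holds. Let $k$ be large, and put

$$N=\lfloor k/2\rfloor,\qquad\rho_k=\max_{k-N\le j\le k}\|\theta_j-\theta\|=O(\varepsilon_k).$$

The closed ball of radius $\rho_k$ about $\theta$ lies in $\Theta$. Define

$$H(u,\vartheta)=J_1(u,\vartheta)-J_1(u^*,\vartheta),\qquad\Gamma_k=\max_{k-N\le j\le k}\|G(u_j)\|+2\Lambda\rho_k.$$

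For $k-N\le j\le k$, the function $H(u_j,\cdot)$ is $\Gamma_k$-Lipschitz on that ball.

For such $j$ and any $z\in U$, convexity and $\mu\le1/L$ give

$$H(u_{j+1},\theta_j)-H(z,\theta_j)\le\nabla_uJ_1(u_j,\theta_j)^\top(u_{j+1}-z)+\frac{\|u_{j+1}-u_j\|^2}{2\mu}.$$

By the projection in (2a), the first term on the right is at most $\mu^{-1}(u_j-u_{j+1})^\top(u_{j+1}-z)$. Hence

$$H(u_{j+1},\theta_j)-H(z,\theta_j)\le\frac{\|u_j-z\|^2-\|u_{j+1}-z\|^2}{2\mu}. \tag{18}$$

We evaluate all suffix averages at the latest estimate:

$$S_\ell=\frac1\ell\sum_{j=k-\ell+1}^kH(u_j,\theta_k),\qquad1\le\ell\le N.$$

Sum (18) over $k-N\le j<k$ with $z=u^*$, and replace each $\theta_j$ by $\theta_k$. This gives

$$S_N\le\frac{(\operatorname{diam}U)^2}{2\mu N}+2\Gamma_k\rho_k. \tag{19}$$

Next, for $\ell<N$, sum (18) over $k-\ell\le j<k$ with $z=u_{k-\ell}$. The right side is nonpositive, so

$$S_\ell-H(u_{k-\ell},\theta_k)\le\frac{2\Gamma_k}{\ell}\sum_{i=1}^\ell\|\theta_{k-i}-\theta_k\|.$$

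The left side equals $(\ell+1)(S_\ell-S_{\ell+1})$. Since $\sum_{\ell\ge i}1/(\ell(\ell+1))=1/i$, we obtain

$$S_1\le S_N+2\Gamma_k\sum_{i=1}^N\frac{\|\theta_{k-i}-\theta_k\|}{i}. \tag{20}$$

Also, $\Delta(u_k)=H(u_k,\theta)\le S_1+\Gamma_k\rho_k$. Combine this with (3), (19), and (20). There is a finite $C>0$ such that, for all large $k$,

$$\Delta(u_k)\le C\varepsilon_k^2+C\varepsilon_k\max_{k/2\le j\le k}\|G(u_j)\|_\infty.$$

Lemma 3.2 with $\rho=4C\varepsilon_k$ now yields

$$\Delta(u_k)\le\frac14\max_{k/2\le j\le k}\Delta(u_j)+\frac14\omega(\theta,4C\varepsilon_k)+C\varepsilon_k^2.$$

If $\theta\notin E_\gamma$, the last two terms are $O(\varepsilon_k^{2\gamma})$. Put $y_k=\Delta(u_k)/\varepsilon_k^{2\gamma}$. Since $\varepsilon_j^{2\gamma}\le2\varepsilon_k^{2\gamma}$ for $k/2\le j\le k$, there are $k_0$ and $C'$ such that

$$y_k\le\frac12\max_{3\le j\le k}y_j+C',\qquad k\ge k_0.$$

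Whenever $k\ge k_0$ and $y_k$ equals this running maximum, we have $y_k\le2C'$. Thus $\{y_k\}$ is bounded, which proves (6). The final assertions follow from Proposition 3.1. ■

**Proof of Proposition 3.2:** By definable choice and stratification [19], there is a semialgebraic selection $u^*:\Theta\to U$ of minimizers, and a finite partition of $\Theta$ into semialgebraic embedded $C^1$ manifolds, called strata, with two properties. The map $u^*$ is $C^1$ on each stratum. A stratum that meets the closure of another has strictly smaller dimension than that other stratum.

At time $k\ge1$, select a stratum of least dimension among those within distance $k^{-1/3}$ of $\theta_k$. In it, choose a point $\hat\theta_k$ whose distance from $\theta_k$ exceeds the infimum by at most $1/k$. Set $u_k=u^*(\hat\theta_k)$. If no stratum qualifies, use the center of $U$. For each $k$ these choices can be made semialgebraically, hence measurably, so Lemma 3.1 applies.

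W.p.1, the stratum containing $\theta$ eventually qualifies. Every other stratum of the same or smaller dimension is at positive distance from $\theta$. Thus the correct stratum is eventually selected, and $\|\hat\theta_k-\theta\|=O(\varepsilon_k)$. The map $u^*$ is locally Lipschitz on this stratum, and $\nabla_uJ_1(u^*(\theta),\theta)=0$. Therefore

$$\Delta(u_k)\le\frac L2\|u^*(\hat\theta_k)-u^*(\theta)\|^2=O(\varepsilon_k^2).\qquad■$$

**Proof of Lemma 4.1:** Write $z\in[0,1)$ as $\sum b_j4^{-j}$, using the expansion that does not end in repeated 3's. Put $t(z)=\sum b_jt_j$ and $r(z)=\sum b_jr_j$. By (8), both functions are nondecreasing.

Draw $\theta$ from $\nu$, independently of the seed and the noise, so that $\theta^1=r(z)$ with $z$ uniform. Probabilities below refer to this joint experiment. Define

$$\hat z_j=\sup\{z'\in[0,1):t(z')\le u_{k_j}^1\},$$

with $\sup\emptyset=0$, and consider the events

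$$B_j=\big\{\operatorname{dist}(4^j\hat z_j-b_j-\tfrac12,\ 4\mathbb Z)<1\big\}.$$

*Step 1: failure of $B_j$ implies the inequality in (10).* We have $4^jz-b_j\in4\mathbb Z+[0,1)$. Failure of $B_j$ therefore implies $|\hat z_j-z|\ge4^{-j}/2$. The open interval between $z$ and $\hat z_j$ then contains a base-four interval of length $4^{-j-2}$. Let $z_0<z_1<z_2<z_3$ be the left endpoints of its four quarters.

The interval $[t(z_1),t(z_2)]$ has length $t_{j+3}$ and lies between $t(z)$ and $u_{k_j}^1$. On this interval, (9) gives

$$\begin{aligned}g'&\ge r(z_0)+r_{j+3}\ge\theta^1+r_{j+3}&&\text{if }\hat z_j>z,\\ g'&\le r(z_3)-r_{j+3}\le\theta^1-r_{j+3}&&\text{if }\hat z_j<z.\end{aligned}$$

Since $g'$ is nondecreasing and $g'(t(z))=\theta^1$, in both cases

$$\Delta(u_{k_j})\ge\int_{t(z)}^{u^1_{k_j}}\big(g'(y)-\theta^1\big)\,dy\ge r_{j+3}t_{j+3}.$$

*Step 2: w.p.1, infinitely many $B_j$ fail.* Fix $j_0\ge2$, and put

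$$A=\bigcap_{j\ge j_0}B_j,\qquad A_j=B_{j_0}\cap\dots\cap B_{j-1}\cap B_j^c.$$

The events $A_j$, $j\ge j_0$, are disjoint. Because $\{k_j\}$ is nondecreasing, $A_j$ is determined by the digits, the seed, and the first $k_j$ observations.

Replace $b_j$ by $b_j+2$ modulo 4. This operation preserves the law of the digits and changes $\theta^1$ by $h=\pm2r_j$. With the seed and the observations held fixed, it leaves $B_i$ unchanged for $i<j$ and maps $B_j$ into $B_j^c$. The likelihood ratio of the first $k_j$ observations, under the changed parameter relative to the original one, is

$$\mathcal L_j=\exp\Big(\sum_{i<k_j}hv_i^1d_i-\frac12\sum_{i<k_j}h^2(v_i^1)^2\Big).$$

Changing measure gives

$$\mathbb P(A_j)\ge\mathbb E\big[\mathcal L_j\mathbf 1_{B_{j_0}\cap\dots\cap B_j}\big]\ge\mathbb E[\mathcal L_j\mathbf 1_A].$$

By the choice of $k_j$, $\sum_{i<k_j}h^2(v_i^1)^2\le\log j$. Given $\theta$, the first sum in $\mathcal L_j$ is a martingale with mean zero and variance at most $\log j$. Chebyshev's inequality yields $\mathbb P(\mathcal L_j<1/j)\le4/\log j$. Hence

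$$\mathbb P(A_j)\ge\frac1j\Big(\mathbb P(A)-\frac4{\log j}\Big).$$

Since $\sum_j\mathbb P(A_j)\le1$ and the harmonic series diverges, $\mathbb P(A)=0$. This holds for every $j_0$, so infinitely many $B_j$ fail w.p.1. Step 1 and Fubini's theorem give the lemma. ■

## References

[1] S. Xie, S. Liang, L. Y. Wang, G. Yin, and W. Chen, "Stochastic adaptive optimization with dithers," *IEEE Transactions on Automatic Control*, vol. 67, pp. 189–202, 2022.

[2] S. Xie and L. Y. Wang, "Adaptive optimization with decaying periodic dither signals," *IEEE Transactions on Automatic Control*, vol. 68, pp. 1208–1214, 2023.

[3] H. Jiang and U. V. Shanbhag, "On the solution of stochastic optimization and variational problems in imperfect information regimes," *SIAM Journal on Optimization*, vol. 26, 2016.

[4] N. Ho-Nguyen and F. Kılınç-Karzan, "Exploiting problem structure in optimization under uncertainty via online convex optimization," *Mathematical Programming*, vol. 177, 2019.

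[5] Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty, "Local minimax complexity of stochastic convex optimization," in *Advances in Neural Information Processing Systems*, 2016.

[6] H. Yang and M. Yuan, "Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization," arXiv:2611.25007, 2026.

[7] L. Le Cam, "On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates," *University of California Publications in Statistics*, vol. 1, 1953.

[8] Z. Buczolich and S. Seuret, "Multifractal properties of typical convex functions," *Monatshefte für Mathematik*, vol. 189, 2019.

[9] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *International Conference on Machine Learning*, 2013.

[10] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Annals of Mathematical Statistics*, vol. 35, 1964.

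[11] J. Duchi and S. Haque, "An information-theoretic lower bound in time-uniform estimation," in *Conference on Learning Theory*, 2024.

[12] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[13] M. Csörgő and P. Révész, *Strong Approximations in Probability and Statistics*. Academic Press, 1981.

[14] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[15] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, 1975.

[16] T. Bagby, L. Bos, and N. Levenberg, "Multivariate simultaneous approximation," *Constructive Approximation*, vol. 18, 2002.

[17] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[18] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific Journal of Mathematics*, vol. 159, 1993.

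[19] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, 1996.
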